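# Optimal Restarting and Termination in Off-Policy Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-sampled temporal-difference learning remains stable with linear function approximation when episodes are artificially restarted and terminated according to their history. We ask how best to use this freedom, and answer the question exactly for TD(0). Among all rules with a given expected update, one minimizes every convex function of the correction weight at every state–action pair. It raises the weight to a state-dependent floor and cuts it at a state-dependent ceiling. Consequently, for any discount rate below one, the expected updates of on-policy TD and emphatic TD can be reproduced exactly with bounded weights. Setting the floors and ceilings correctly takes knowledge of the dynamics, but the algorithm converges however they are set. Choosing restarts alone can reduce the second moment of the emphatic weight by a factor of at most four, and four is sharp. With terminations too, the gain can be infinite. At horizon $H$, the best normalized second moment is $\exp(\kappa H+O(\sqrt{H\log H}))$, where $\kappa$ is the average Kullback–Leibler divergence between the policies.

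---

Precup, Sutton and Dasgupta (2001) stabilized off-policy linear TD learning by weighting each update with a product of importance sampling ratios. This product may become very small or very large, and they suggested a remedy for each case. When it is small, one can treat the episode as starting afresh. When it is large, one can declare the episode over. Both remedies change the problem being solved, so they appear to trade bias for variance.

Most later methods make such a trade. Emphatic TD (Sutton, Mahmood & White, 2016) restarts by a fixed amount and discards a fixed fraction of the weight on every step. It converges (Yu, 2015), but its weights can have infinite variance. The variance can be reduced by faster decay (Hallak et al., 2016), clipped ratios (Jiang et al., 2021), truncation (Zhang & Whiteson, 2022) or periodic resetting (Guan, Xu & Liang, 2022). All of these alter the expected update, as truncation does in ordinary importance sampling (Ionides, 2008). Another approach replaces the weight by a learned estimate of its conditional mean (Hallak & Mannor, 2017; Liu et al., 2018). The stability of TD then depends on the accuracy of the estimate. History-dependent cutting of eligibility traces (Yu, Mahmood & Sutton, 2018) controls the ratios inside the return, rather than the weights that provide stability.

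One question seems to have gone unasked. Many rules for restarting and terminating have exactly the same expected update. Which of them has the least variable weights?

We show that the two original remedies, applied at the right levels, are exactly optimal and need not add any bias. Discounting removes a fraction $1-\gamma$ of the weight passing through each state, and the expected update does not depend on which visits give it up. Emphatic TD takes the same fraction from every visit. The optimal rule takes all of it from the largest weights, and gives all the restart weight to the smallest.

The mathematical ideas have antecedents elsewhere. Replacing a history-dependent rule by a Markov rule with the same occupancies goes back to Derman and Strauch (1966). That capping a single random variable is the least variable way to lower its mean is classical in insurance (Ohlin, 1969). Our floors are a counterpart of the max-plus decomposition of El Karoui and Meziou (2008), which is also optimal in convex order. Our comparison argument is in the spirit of the optimality of Root's barrier (Root, 1969; Rost, 1976).

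## 1. Notation and Main Result

We consider a finite episodic Markov decision process (MDP) with bounded rewards. An episode visits state–action pairs $x_t=(s_t,a_t)$ for $0\le t<T$, with $x_0$ drawn from a fixed distribution. Later actions come from a behavior policy $b$, which gives positive probability to every action allowed by the target policy $\pi$ or by the initial distribution. Let $X$ be the set of pairs visited with positive probability, and write

$$\rho(s,a)=\frac{\pi(s,a)}{b(s,a)},\qquad \rho_t=\rho(x_t),\qquad L_{\tau,t}=\rho_{\tau+1}\cdots\rho_t .$$

Let $P_b$ and $P$ be the substochastic transition matrices on $X$ under $b$ and $\pi$, so that $P(y,x)=P_b(y,x)\rho(x)$. Both policies are assumed proper: $P_b^j\to0$ and $P^j\to0$. For any process $Y_t$, define

$$\langle Y\rangle_x=E_b\sum_{t<T}Y_t\,\mathbf 1\{x_t=x\},\qquad n(x)=\langle 1\rangle_x .$$

Measures on $X$ are row vectors, and $|v|$ is the total mass of $v$.

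A *rule* chooses on each step a restart weight $g_t\ge0$ and a kept weight $k_t$, with

$$c_t=\rho_tk_{t-1}+g_t,\qquad 0\le k_t\le c_t,\qquad k_{-1}=0 .$$

The choices may depend on the episode up through $x_t$ and on independent randomness. We require $E_b\sum_t g_t<\infty$. The correction weight is $c_t$, and the part $c_t-k_t$ is terminated after the next reward. With feature vectors $\phi_t=\phi(x_t)$ and $\phi_T=0$, the increment for an episode is

$$\Delta\theta=\alpha\sum_{t<T}\Big[c_t\big(r_{t+1}-\theta^\top\phi_t\big)+k_t\rho_{t+1}\theta^\top\phi_{t+1}\Big]\phi_t . \tag{1}$$

Given $d:X\to[0,\infty)$ and $\gamma:X\to[0,1]$, we say that a rule *realizes* $(d,\gamma)$ if

$$\langle g\rangle_x=d(x)\quad\text{and}\quad\langle k\rangle_x=\gamma(x)\langle c\rangle_x\quad\text{for all }x .$$

Put $m(x)=\langle c\rangle_x$. This is finite, because $c_t\le\sum_{\tau\le t}g_\tau L_{\tau,t}$ and $\pi$ is proper. Hence every rule realizes some pair. With $\Gamma=\mathrm{diag}(\gamma)$, the Markov property gives

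$$m=d+m\Gamma P,\qquad\text{so}\qquad m=d(I-\Gamma P)^{-1}. \tag{2}$$

Let $M=\mathrm{diag}(m)$, let $\Phi$ be the feature matrix, and let $r$ be the vector of mean rewards. Then

$$E_b\,\Delta\theta=\alpha\,\Phi^\top M\big(r+\Gamma P\Phi\theta-\Phi\theta\big). \tag{3}$$

This is the expected update of on-policy TD(0) for episodes that start according to $d$ and are allowed to continue from $x$ with probability $\gamma(x)$. Rules that realize the same pair therefore have the same expected update for all features and rewards.

The algorithm of Precup et al., with $\lambda=0$ and no further restarts, is the rule $c_t=L_{0,t}$, $k_t=\gamma c_t$. Emphatic TD(0) with interest $i$ is the rule $g_t=i(x_t)$, $k_t=\gamma(x_t)c_t$. Taking $i=d/n$ shows that every pair $(d,\gamma)$ can be realized.

A *barrier rule* has floors $\ell(x)\in[0,\infty)$ and ceilings $h(x)\in[0,\infty]$, and sets

$$c_t=\max\{\ell(x_t),\,\rho_tk_{t-1}\},\qquad k_t=\min\{c_t,\,h(x_t)\}. \tag{4}$$

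**Theorem 1** *Let $(d,\gamma)$ be arbitrary.*

*(a) Some barrier rule realizes $(d,\gamma)$, with $h(x)<\infty$ wherever $\gamma(x)<1$. In particular, if $\gamma<1$ everywhere, its weights are bounded.*

*(b) Let $(c^*,k^*)$ be a barrier rule and $(c,k)$ any rule, both realizing $(d,\gamma)$. For every $x$ and every convex $f:[0,\infty)\to\mathbb R$,*

$$\langle f(c^*)\rangle_x\le\langle f(c)\rangle_x\qquad\text{and}\qquad\langle f(k^*)\rangle_x\le\langle f(k)\rangle_x .$$

*(c) If, for $f(z)=z^2$, all these inequalities are equalities between finite numbers, then the two rules coincide with probability one.*

**Proof:** (a) Let $m$ be given by (2). Consider floors $0\le\ell(x)\le m(x)/n(x)$ and ceilings $h(x)=v(x)/(1-v(x))$ with $0\le v(x)\le1$. For the corresponding barrier rule, write $d'=\langle g\rangle$, $m'=\langle c\rangle$ and $k'=\langle k\rangle$.

On each episode the weights are continuous in $(\ell,v)$. They are dominated by $\max_x(m(x)/n(x))\sum_{\tau\le t}L_{\tau,t}$, whose sum over $t<T$ is integrable. Thus $d'$, $m'$ and $k'$ are continuous in $(\ell,v)$. By Brouwer's theorem, the map

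$$(\ell,v)\mapsto(\ell+d-d',\ v+\gamma m'-k'),$$

followed by clipping each coordinate to its interval, has a fixed point. We show that both corrections vanish there.

If $\gamma(x)m'(x)>k'(x)$, then $v(x)=1$. So $h(x)=\infty$ and $k'(x)=m'(x)$, a contradiction. If $\gamma(x)m'(x)<k'(x)$, then $h(x)=0$ and $k'(x)=0$, again a contradiction. Hence $k'=\gamma m'$, and $m'=d'(I-\Gamma P)^{-1}$.

If $d'(x)>d(x)$, then $\ell(x)=0$, which forces $d'(x)=0$. Hence $d'\le d$, and

$$m-m'=(d-d')(I-\Gamma P)^{-1}\ge d-d' .$$

If $d'(x)<d(x)$, it follows that $m'(x)<m(x)$. But then $\ell(x)=m(x)/n(x)$, so $m'(x)\ge\ell(x)n(x)=m(x)$. We conclude that $d'=d$.

An infinite ceiling at $x$ gives $\gamma(x)m(x)=m(x)$. If $\gamma(x)<1$, the weight at $x$ is then always zero, and the ceiling may be reset to zero. Finally, (4) gives $c_t\le\max\{\max\ell,\ \max\rho\cdot\max h\}$.

(b) Let $u_t=\rho_tk_{t-1}$ be the weight arriving at time $t$. For $z\ge0$, define

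$$C(x,z)=\langle(c-z)_+\rangle_x,\quad K(x,z)=\langle(k-z)_+\rangle_x,\quad U(x,z)=\langle(u-z)_+\rangle_x .$$

By the Markov property,

$$U(x,z)=\sum_yP(y,x)\,K\big(y,z/\rho(x)\big), \tag{5}$$

where the sum is read as zero if $\rho(x)=0$. Since $(c-z)_+$ is at least $c-z$ and at least $(u-z)_+$,

$$C(x,z)\ge\max\{m(x)-zn(x),\ U(x,z)\}. \tag{6}$$

Since $(c-z)_+-(k-z)_+\le c-k$,

$$K(x,z)\ge\big(C(x,z)-(1-\gamma(x))m(x)\big)_+ . \tag{7}$$

For a barrier rule, (6) and (7) are equalities. If $z\le\ell(x)$, then $(c-z)_+=c-z$, and if $z\ge\ell(x)$, then $(c-z)_+=(u-z)_+$. Likewise, if $z\le h(x)$, then $(c-z)_+-(k-z)_+=c-k$, and if $z\ge h(x)$, then $(k-z)_+=0$.

Define an operator, depending on the rule only through $(d,\gamma)$, by

$$(\mathcal TC)(x,z)=\max\Big\{m(x)-zn(x),\ \sum_yP(y,x)\Big(C\big(y,z/\rho(x)\big)-(1-\gamma(y))m(y)\Big)_+\Big\}. \tag{8}$$

We have shown that $C\ge\mathcal TC$ and $C^*=\mathcal TC^*$. Let $D(x)=\sup_z(C^*(x,z)-C(x,z))_+$, which is at most $m(x)$. Then

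$$C^*(x,z)-C(x,z)\le(\mathcal TC^*)(x,z)-(\mathcal TC)(x,z)\le\sum_yD(y)P(y,x).$$

So $D\le DP\le DP^j\to0$, and $C^*\le C$. By (7), $K^*\le K$ as well.

For two distributions on $[0,\infty)$ with equal means, ordering of the expectations of all the functions $(\cdot-z)_+$ implies ordering for all convex functions (Shaked & Shanthikumar, 2007, Section 3.A). Apply this to the distributions of the weights over visits to $x$, normalized by $n(x)$.

(c) We have $\langle c^2\rangle_x=2\int_0^\infty C(x,z)\,dz$, and similarly for $k$. By continuity in $z$, the hypothesis gives $C=C^*$ and $K=K^*$, and hence $U=U^*$.

At $z=\ell(x)$ we obtain $C=m-\ell n$ and $C=U$. The first equation forces $c\ge\ell$ on visits to $x$. The second forces $(c-\ell)_+=(u-\ell)_+$. Thus $c=\max\{\ell,u\}$.

If $h(x)$ is finite, then $K(x,h(x))=0$. So in all cases $k\le\min\{c,h\}$. The two sides have the same expected sum, because $C=C^*$, and so they are equal. Both rules therefore obey (4). ∎

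Part (b) requires no tuning. Whatever the MDP and whatever the barriers, a barrier rule is the least variable rule for the pair that it realizes. Part (a) adds that no pair is lost by considering only barrier rules.

## 2. Convergence and Error Bounds

Let $Q^\gamma=(I-\Gamma P)^{-1}r$ be the action-value function of $\pi$ under the discount function $\gamma$. Write $\|v\|_m^2=\sum_xm(x)v(x)^2$. We update $\theta$ after each episode, with nonnegative step sizes satisfying $\sum\alpha_N=\infty$ and $\sum\alpha_N^2<\infty$. No bound is assumed on the episode length or on the variance of $L_{0,t}$.

**Theorem 2** *Take any finite floors and ceilings, and let $(d,\gamma)$ be realized by their barrier rule. Suppose that the vectors $\phi(x)$ with $m(x)>0$ span the parameter space. Then the increments (1) have finite variance, and $\theta$ converges with probability one to the unique zero $\theta_\infty$ of (3). If $\bar\gamma=\max_x\gamma(x)<1$, then*

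$$\|\Phi\theta_\infty-Q^\gamma\|_m\le\frac1{\sqrt{1-\bar\gamma}}\,\min_\theta\|\Phi\theta-Q^\gamma\|_m .$$

**Proof:** We adapt the arguments for emphatic TD of Sutton et al. (2016) and Hallak et al. (2016). By (2), for any function $v$ on $X$,

$$2v^\top M(I-\Gamma P)v=\sum_x\Big[d(x)+m(x)\big(1-\gamma(x)(P\mathbf 1)(x)\big)\Big]v(x)^2+\sum_{y,x}m(y)\gamma(y)P(y,x)\big(v(y)-v(x)\big)^2 .$$

All terms are nonnegative. If they vanish, then $v$ vanishes on the support of $d$ and at every pair reachable from it under $\Gamma P$. These pairs form the support of $m$. Hence $A=\Phi^\top M(I-\Gamma P)\Phi$ is positive definite.

The weights are bounded and $T$ has geometric tails, so the coefficients in (1) have finite second moments. For $\xi_N=\theta_N-\theta_\infty$ and suitable constants $a,B>0$,

$$E\big[\|\xi_{N+1}\|^2\mid\xi_N\big]\le(1+B\alpha_N^2)\|\xi_N\|^2-2a\alpha_N\|\xi_N\|^2+B\alpha_N^2 .$$

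The almost-supermartingale theorem of Robbins and Siegmund (1971) shows that, with probability one, $\|\xi_N\|^2$ converges and $\sum\alpha_N\|\xi_N\|^2<\infty$. The limit must be zero.

For the error bound, Jensen's inequality and (2) give

$$\|\Gamma Pv\|_m^2\le\bar\gamma\sum_x(m\Gamma P)(x)\,v(x)^2\le\bar\gamma\|v\|_m^2 .$$

Let $\Pi$ be the projection onto the span of the features in $L^2(m)$, and let $v=\Phi\theta_\infty-Q^\gamma$. Then $v=\Pi\Gamma Pv+(\Pi Q^\gamma-Q^\gamma)$, and the two terms are orthogonal. Thus $\|v\|_m^2\le\bar\gamma\|v\|_m^2+\|\Pi Q^\gamma-Q^\gamma\|_m^2$. ∎

For constant $\gamma<1$, Theorems 1 and 2 give an algorithm with bounded weights whose limit is exactly that of emphatic TD(0). Another choice of barriers gives exactly the on-policy limit of Precup et al.

In one important case, optimal weights also give an optimal estimator. Suppose that $Q^\gamma=\Phi\theta_\infty$ and that $\gamma$ is known. We may replace $k_t$ by $\gamma(x_t)c_t$ in (1), leaving the weight recursion alone, without changing (3). At $\theta_\infty$ the increment is then $\alpha\sum_tc_t\delta_t\phi_t$, where the TD errors $\delta_t$ are martingale differences with conditional variances $\sigma^2(x_t)$. The sum has covariance

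$$\Sigma=\sum_x\langle c^2\rangle_x\,\sigma^2(x)\,\phi(x)\phi(x)^\top .$$

When $\Sigma$ is finite, the central limit theorem gives asymptotic covariance $A^{-1}\Sigma A^{-\top}$ for the estimate that makes the average increment zero. All rules realizing $(d,\gamma)$ share $A$. By Theorem 1(b), the barrier rule minimizes this covariance in every direction at once.

## 3. Restarting without Terminating

How much of the gain comes from the restarts? Say that a rule *discounts proportionally* if $k_t=\gamma(x_t)c_t$. This covers every restart scheme in Section 3 of Precup et al.

**Theorem 3** *Let $F_t$ be the emphatic weight realizing $(d,\gamma)$. Let $c_t$ be the weight of any rule that realizes $(d,\gamma)$ and discounts proportionally. Then $\langle F^2\rangle_x\le4\langle c^2\rangle_x$ for all $x$. The constant 4 cannot be lowered.*

**Proof:** The argument follows the pattern of Garsia's (1973) inequality. Put $i=d/n$ and

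$$\Lambda_{\tau,t}=\prod_{j=\tau}^{t-1}\gamma(x_j)\rho_{j+1},\qquad W(y,x)=E_b\Big[\sum_{t<T}\Lambda_{0,t}^2\mathbf 1\{x_t=x\}\ \Big|\ x_0=y\Big].$$

We may assume that $\langle c^2\rangle_x<\infty$. Since $c_t^2\ge\sum_\tau g_\tau^2\Lambda_{\tau,t}^2$, it follows that $W(y,x)<\infty$ whenever $d(y)>0$.

Squaring $F_t=\sum_{\tau\le t}i(x_\tau)\Lambda_{\tau,t}$ gives $F_t^2\le2\sum_{\tau\le t}i(x_\tau)\Lambda_{\tau,t}^2F_\tau$. Both $F$ and $c$ have expected sums $m$, so

$$\langle F^2\rangle_x\le2\sum_{y:\,d(y)>0}i(y)m(y)W(y,x)=2\Big\langle\sum_{\tau\le t}i(x_\tau)\Lambda_{\tau,t}^2c_\tau\Big\rangle_x\le2\langle Fc\rangle_x .$$

The last step uses $\Lambda_{\tau,t}c_\tau\le c_t$. The second expression is finite, and the Cauchy–Schwarz inequality gives the claim.

For sharpness, take one nonterminal state and two actions. The target always chooses action 1, and the behavior policy chooses it with probability $q$. After action 1 the episode continues with probability $p$, and after action 2 it ends. Episodes start with action 1.

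Take $\gamma=1$, with interest 1 for action 1 and interest 0 for action 2. On visits to action 1, $F_t=1+q^{-1}+\dots+q^{-t}$. The rule that restarts only at time 0, with $g_0=1/(1-pq)$, realizes the same pair. The ratio of the second moments is

$$\frac{(1-pq)^2\sum_t(pq)^t(1+q^{-1}+\dots+q^{-t})^2}{\sum_t(pq)^tq^{-2t}} .$$

As $p\uparrow q$, both sums diverge and the ratio tends to $(1-q^2)^2/(1-q)^2=(1+q)^2$. Now let $q\uparrow1$. ∎

So when the emphatic weight has infinite variance, no rearrangement of the restarts can repair it. The terminations are essential.

## 4. The Size of the Weights at Long Horizons

Fix a finite continuing MDP whose state chain under $\pi$ is irreducible and aperiodic. Let $\bar P$ be its transition matrix on pairs under $\pi$, with stationary distribution $\mu$. Suppose that

$$\kappa=\sum_{x:\,\mu(x)>0}\mu(x)\log\rho(x)>0 .$$

This is the stationary average of the Kullback–Leibler divergence of $\pi$ from $b$.

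Take a constant discount rate $\gamma=1-1/H$. End each episode independently with probability $\eta$ per step, where $0<\eta\le H^{-3}$. Then $P=(1-\eta)\bar P$, and the horizon is set by the discount.

The mean weight per step is $\bar c=|m|/|n|$. We measure a rule by

$$V=\frac{\sum_x\langle c^2\rangle_x}{|n|\,\bar c^{\,2}}\qquad\text{and}\qquad R=\frac{\operatorname{ess\,sup}\max_tc_t}{\bar c}.$$

Here $1/V$ is the usual effective fraction of the sample, and $V\le R$.

**Theorem 4** *There are constants $C_1$ and $H_0$, depending only on the continuing MDP and the policies, such that the following hold for all $H\ge H_0$ and $d\ne0$.*

*(a) Every rule realizing $(d,\gamma)$ has $V\ge\exp(\kappa H-C_1\sqrt{H\log H})$.*

*(b) A barrier rule realizing $(d,\gamma)$ has $V\le R\le\exp(\kappa H+C_1\sqrt{H\log H})$.*

*(c) Every rule that realizes $(d,\gamma)$ and discounts proportionally has $V=\infty$.*

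**Proof:** Under $\bar P$ the chain lies in the support of $\mu$ from time 1 onward, and its distribution converges to $\mu$ geometrically. Solving the Poisson equation for $\log\rho$ writes $\log L_{0,j}-\kappa j$ as a bounded term plus a martingale with bounded increments. Azuma's inequality then gives a constant $C_0$ such that, from every starting pair,

$$\Pr\nolimits_{\bar P}\Big(|\log L_{0,j}-\kappa j|>C_0\sqrt{J\log J}\Big)\le J^{-3}\qquad(j\le J,\ J\ge2). \tag{9}$$

Put $H'=1/(1-\gamma(1-\eta))=H+O(1/H)$. By (2), $|m|=H'|d|$.

(a) Share each termination proportionally among the restarts made so far. This gives $c_t=\sum_{\tau\le t}w_{\tau,t}$ with $0\le w_{\tau,t}\le g_\tau L_{\tau,t}$. Let

$$J=\lfloor H'\rfloor-1,\qquad B_j=\exp\big(\kappa j-C_0\sqrt{j\log j}\big).$$

Call $(\tau,t)$ *good* if $t<T$, its age $j=t-\tau$ is at least $J$, and $L_{\tau,t}\ge B_j$.

By a change of measure, the pairs of any one age carry expected weight at most $|d|$. By (9), those of age $j\ge J$ that are not good carry at most $|d|j^{-3}$. The good pairs therefore carry expected weight at least

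$$|d|\Big(H'-J-\sum_{j\ge J}j^{-3}\Big)\ge|d|/2 .$$

By Markov's inequality, the expected number of good pairs under $b$ is at most $|n|\sum_{j\ge J}B_j^{-1}$. Since $\sum_\tau w_{\tau,t}^2\le c_t^2$, the Cauchy–Schwarz inequality gives

$$\frac{|d|^2}4\le\Big(\sum_x\langle c^2\rangle_x\Big)\,|n|\sum_{j\ge J}B_j^{-1}.$$

For large $j$ we have $B_{j+1}/B_j\ge e^{\kappa/2}$, so the last sum is $O(B_J^{-1})$. Thus $V$ is at least a constant times $B_J/H^2$.

(b) By Theorem 1(b) with $f(z)=(z-z_0)_+$, it suffices to find one rule that realizes $(d,\gamma)$ and obeys the bound on $R$. We replace geometric discounting by a stopping rule of bounded length with the same occupancies. Related stopping rules were studied by Lovász and Winkler (1995).

Choose the integer $J$ with $a=H-J\in[\frac14,\frac54)$, and put $B=\exp(\kappa J+C_0\sqrt{J\log J})$. Consider one unit of weight started at $x$, and count time from its start. Let $e$ be the unit mass at $x$, and let $m^x=e(I-\gamma P)^{-1}$. We want the expected kept weight, summed over all ages, to be $\gamma m^x$.

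At age 0, keep the fraction $\gamma$. At ages $0<j<J$, keep everything unless $L_{0,j}>B$, in which case keep nothing. Let $v_j$ and $\bar v_j$ be the expected weights present and kept at age $j$, as measures on $X$. By (9) and $\eta\le H^{-3}$,

$$\bar v_j=\gamma e\bar P^j+O(H^{-2})\quad(j<J),\qquad v_J=\mu+o(1).$$

With $\zeta=\sum_{j\ge0}(e\bar P^j-\mu)$, it follows that

$$\sum_{j<J}\bar v_j=\gamma(J\mu+\zeta)+o(1),\qquad\gamma m^x=\gamma(H\mu+\zeta)+o(1).$$

The amount still to be kept is therefore

$$\omega=\gamma m^x-\sum_{j<J}\bar v_j=a\mu+o(1).$$

Outside the support of $\mu$ only age 0 contributes, so $\omega$ is exactly zero there.

For large $H$ we have $0\le\frac23\omega\le v_J$. By keeping a fraction that depends on the current pair, we can therefore arrange $\bar v_J=\frac23\omega$. Then $v_{J+1}=\frac23a\mu+o(1)\ge\frac13\omega$, and we arrange $\bar v_{J+1}=\frac13\omega$. At age $J+2$, keep nothing. The total kept weight is exactly $\gamma m^x$, and the total weight present is $e+\gamma m^xP=m^x$. The weight never exceeds $(\max\rho)^3B$.

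Now start weight $i(x_t)=d(x_t)/n(x_t)$ on every step, run each restart on its own schedule, and add the results. This rule realizes $(d,\gamma)$, and

$$c_t\le(J+3)(\max\rho)^3B\max i .$$

Also $\bar c\ge|d|/|n|\ge\max i\cdot\min_xn(x)/|n|$. As $\eta\to0$, the vector $n/|n|$ tends to the stationary distribution of $b$, which is positive on $X$. The bound on $R$ follows.

(c) With proportional discounting, $c_t^2\ge\sum_\tau g_\tau^2\gamma^{2(t-\tau)}L_{\tau,t}^2$. Hence

$$\sum_x\langle c^2\rangle_x\ge\sum_x\langle g^2\rangle_x\sum_j\gamma^{2j}(1-\eta)^jE_{\bar P}[L_{0,j}\mid x_0=x].$$

By Jensen's inequality, the last expectation is at least $e^{\kappa j-O(1)}$. The series diverges once $\gamma^2(1-\eta)e^\kappa>1$. ∎

Exponential growth in the horizon is thus unavoidable within this family, and its rate is exactly $\kappa$. The same divergence governs the sample size of ordinary importance sampling (Chatterjee & Diaconis, 2018). Here it governs the largest weight, with no bias in the expected update.

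## 5. Incremental Implementation

The algorithm, shown in Figure 1, carries one scalar from step to step.

> For each episode:
>
> 1. Set $k\leftarrow0$ and $\Delta\leftarrow0$.
> 2. For $t=0,\dots,T-1$:
>    - $c\leftarrow\max\{\ell(x_t),\ \rho_tk\}$
>    - $k\leftarrow\min\{c,\ h(x_t)\}$
>    - $\Delta\leftarrow\Delta+\big[c\,(r_{t+1}-\theta^\top\phi_t)+k\rho_{t+1}\theta^\top\phi_{t+1}\big]\phi_t$
> 3. Set $\theta\leftarrow\theta+\alpha\Delta$.

*Figure 1.* TD(0) with floors and ceilings.

Given a model, the barriers for a prescribed $(d,\gamma)$ can be found by iterating (8) from $C=0$. The comparison in the proof of Theorem 1(b) bounds the error after $j$ iterations by $mP^j$, uniformly in $z$. From the limit we read off

$$\ell(x)=\sup\{z:C^*(x,z)=m(x)-zn(x)\},\qquad h(x)=\inf\{z:C^*(x,z)\le(1-\gamma(x))m(x)\}.$$

These are the essential infimum of $c^*$ and the essential supremum of $k^*$ at $x$, so they reproduce the optimal rule.

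Errors in the barriers do not compound along an episode, because (4) is monotone and positively homogeneous. If every barrier is within a factor $e^{\pm\varepsilon}$ of its intended value, then by induction so is every $c_t$ and $k_t$. The realized $m$ is then within a factor $e^{\pm\varepsilon}$ of the intended one, and the realized $\gamma$ within $e^{\pm2\varepsilon}$. Theorem 2 gives convergence for every $\varepsilon$.

## 6. A Worked Illustration

Take the one-state MDP from the proof of Theorem 3, with $q=1/2$, $p=0.8$ and $\gamma=0.9$. Action 1 earns reward 1, so its value is $1/(1-0.72)=25/7$. Use a single feature indicating that action. By (3), a rule's solution is $m/d$, with both evaluated at action 1.

Under $b$, the episode is still taking action 1 at time $t$ with probability $0.4^t$. Set $\ell=1$ and $h=813/112\approx7.26$ for action 1, and set both barriers to zero for action 2. The weights are $1,2,4,8,2h,2h,\dots$. Then $d=1$ and

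$$m=1+0.8+0.64+0.512+2h\,\frac{0.4^4}{0.6}=\frac{25}7,$$

so the rule realizes $\gamma=0.9$ exactly.

The table compares it with other rules. The truncated rule uses weights $1.8^t$ for 15 steps, the fewest that bring its error below one percent. All entries are calculated rather than simulated.

| Rule | Largest weight | $\langle c^2\rangle$ | Error of the solution |
|---|---|---|---|
| Full product of ratios | unbounded | $\infty$ | 0 |
| Emphatic TD(0) | unbounded | $\infty$ | 0 |
| Truncation after 15 steps | 3748 | 162 | 0.7% |
| Barrier rule | 14.5 | 18.2 | 0 |

## 7. On the Possibility of Learning the Barriers

Our results have three limits.

First, matching a prescribed discount exactly requires knowledge of the dynamics. With that knowledge one could instead weight ordinary TD errors by $m(x)/n(x)$. That weighting lies outside our family and is less variable still. The two methods differ when the knowledge is wrong. Incorrect state weights can make TD diverge, as constant weights do in the example of Baird (1995). Incorrect barriers give a convergent algorithm for the same target policy with a different starting measure and discount function. A natural way to tune them is to move $h(x_t)$ in proportion to $\gamma c_t-k_t$, and $\ell(x_t)$ in proportion to $i(x_t)-g_t$. We have not proved that this procedure converges.

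Second, Theorem 1 orders the weights. We obtained an ordering of estimator covariances only in the representable case of Section 2. In general the variance of (1) also involves correlations across time, and we have shown only that it is finite.

Third, we have treated $\lambda=0$. Barrier weights can multiply the usual per-decision $\lambda$-return errors for any $\lambda$, and the expected update then still depends on the weights only through $m$. The products of ratios inside that return remain unbounded, however. Whether some rule is simultaneously optimal for those products as well is open.
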